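\documentclass[10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bI}{\bm{I}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\xhat}{\widehat{\bx}}
\newcommand{\betahat}{\widehat{\beta}}
\newcommand{\muhat}{\widehat{\mu}}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\snorm}[1]{\|#1\|_\star}
\newcommand{\algoname}{\texttt{CoSMIHT}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
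\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof That Consecutive Support Matching Accelerates Momentum Iterative Hard Thresholding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \algoname\ algorithm of Mukhopadhyay and Mukherjee retunes momentum iterative hard thresholding, using the power method, whenever the support repeats. Their main theorem asserts a nearly optimal heavy-ball rate once the correct support is found. We show that this theorem is false as printed, and that its conclusion holds, with the same rate and probability, when the prescribed number of power iterations is doubled. No smaller factor suffices. The proof is short and self-contained: the characteristic roots of the tuned iteration are perfect squares, and a single angle bounds all of them. We also give an elementary proof of their bound on the support identification time, with the same contraction factor and two necessary corrections.
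\end{abstract}

\begin{IEEEkeywords}
Sparse recovery; iterative hard thresholding; heavy-ball; power method; support identification.
\end{IEEEkeywords}

\section{Introduction}

Let a $K$-sparse vector $\bx^\star\in\R^N$ be observed through $\by=\bA\bx^\star+\be$, with $\bA\in\R^{M\times N}$ known and the noise $\be$ unknown. A standard way to estimate $\bx^\star$ is to solve
\begin{equation}
\min_{\bx\in\R^N}\ \tfrac12\norm{\by-\bA\bx}^2\quad\text{s.t.}\quad\|\bx\|_0\le K.
\end{equation}
Under the restricted isometry property (RIP)~\cite{CT}, iterative hard thresholding (IHT)~\cite{BD} approaches $\bx^\star$ linearly, up to the noise level. Momentum, in the manner of Polyak's heavy-ball method~\cite{Polyak}, has been added to IHT in several ways~\cite{KK,SZZM,JX}. The best parameters depend on the Gram matrix of the true support, which is unknown. Mukhopadhyay and Mukherjee~\cite{MM} address this with \algoname, a version of Momentum IHT (MIHT)~\cite{JX} that estimates the extreme eigenvalues by $r$ power iterations when a support repeats.

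Their analysis has a \emph{wandering phase}, in which the support is found \cite[Thm.~1]{MM}, and a \emph{lock-in phase}, in which convergence is accelerated \cite[Thm.~2]{MM}. The latter is the main result, and we know of no other treatment of it. Its argument occupies three appendices. It uses a $2K\times2K$ block reduction, Jordan forms and damping cases, expansions of two Rayleigh quotients, a Beta tail bound, and a perturbation estimate for the spectral radius. The last step replaces $x+\sqrt{x^2-1}$ by the smaller quantity $\sqrt{x}$, and the resulting statement is false.

Our starting point is that heavy-ball, tuned to eigenvalue estimates $L$ and $l$, acts on an eigenvalue $\sigma$ through the roots
\begin{equation}\label{eq:roots}
z_\pm=\left(\frac{\sqrt{L-\sigma}\pm\sqrt{l-\sigma}}{\sqrt L+\sqrt l}\right)^{2}.
\end{equation}
If the power method finds the two extreme eigenvectors to within an angle $\phi$, then \eqref{eq:roots} shows directly that the optimal rate is multiplied by at most $(1+\sin\phi)/(1-\sin\phi)$.

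This paper makes three contributions.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Lock-in rate.} Theorem~\ref{thm:main} gives the rate of \cite[Thm.~2]{MM} with an explicit constant and no factor $\sqrt K$. Its proof uses no other result of this paper or of~\cite{MM}. Corollary~\ref{cor:main} restates it in the form used in~\cite{MM}.
\item \textbf{Lock-in time.} Theorem~\ref{thm:time} proves a corrected form of \cite[Thm.~1]{MM} by scalar recursions, without diagonalizing a matrix or invoking the analysis of MIHT.
\item \textbf{Counterexamples.} We show that both printed theorems fail, and that doubling is the smallest rescaling of $r$ that repairs the main one.
\end{enumerate}

The ingredients are classical. Root analysis of this two-step iteration goes back to~\cite{Frankel,Polyak}, and perfect-square roots like \eqref{eq:roots} are familiar from Young's theory of overrelaxation~\cite{Young}. Misestimated spectra are studied in~\cite{GO}. The angle estimate for a randomly started power method is standard; see~\cite{KW,HP}. For the wandering phase, the closest earlier argument is that of Sun, Zhou, Zhao and Meng~\cite{SZZM}, who use a weighted sum of errors and a two-coordinate support test for a related method with fixed parameters.

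\subsection{Paper Organization}
Sections~\ref{sec:prelim} and~\ref{sec:algo} fix the notation and recall the algorithm. Section~\ref{sec:theory} proves the convergence results, with the main theorem in Section~\ref{sec:lock}. Section~\ref{sec:examples} gives the counterexamples. The appendices concern only the wandering phase.

\section{Preliminaries}\label{sec:prelim}
\paragraph*{Notation}
The support $S^\star$ of $\bx^\star$ has size $K\ge2$, and $x^\star_{\min}=\min_{i\in S^\star}|x_i^\star|$. We write $\bu_S$ for the restriction of $\bu$ to $S$, padded with zeros when needed. The operator $\mathcal H_K$ retains $K$ entries of largest magnitude, with ties broken arbitrarily. Put $\bG=\bA^\top\bA$ and $\bB=\bA_{S^\star}^\top\bA_{S^\star}$. The eigenvalues of $\bB$ are $\lambda_1^\star\ge\dots\ge\lambda_K^\star$, and $\Delta=\lambda_1^\star-\lambda_K^\star$. The target $\xhat$ is the least-squares solution supported on $S^\star$, so $\bB\xhat_{S^\star}=\bA_{S^\star}^\top\by$.

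\begin{assumption}[RIP]
Throughout,
\[
\delta:=\delta_{3K}=\max_{|S|\le3K}\|\bI-\bA_S^\top\bA_S\|_{2\to2}<1.
\]
\end{assumption}

For the wandering phase we use $\omega=(1+\sqrt5)/2$ and the norm $\snorm{\bu}=\max_{|J|\le K}\norm{\bu_{S^\star\cup J}}$.

\begin{lemma}\label{lem:ht}
Let $\bw\in\R^N$ and $\bh=\mathcal H_K(\bx^\star+\bw)-\bx^\star$. Then
\begin{enumerate}[label=(\alph*)]
\item $\norm{\bh}\le\omega\snorm{\bw}$;
\item $\snorm{\bw-\bh}\le\sqrt2\snorm{\bw}$;
\item if $\sqrt2\snorm{\bw}<x^\star_{\min}$, then $\supp(\bx^\star+\bh)=S^\star$.
\end{enumerate}
\end{lemma}
Part (a) is due to Shen and Li~\cite{SL}; see also \cite[Lem.~2.2]{ZL}. Appendix~\ref{app:ht} proves all three parts.

\section{The Algorithm}\label{sec:algo}
\algoname~\cite{MM} takes $\mu>0$, $\beta\in[0,1)$ and a number $r$ of power iterations. It draws $\bg\sim\mathcal N(\bm0,\bI_K)$ once, sets $\bx^0=\bv^0=\bm0$, and iterates
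\begin{equation}\label{eq:alg}
\begin{aligned}
\bv^{t+1}&=\beta_t\bv^t+\mu_t\bA^\top(\by-\bA\bx^t),\\
\bx^{t+1}&=\mathcal H_K(\bx^t+\bv^{t+1}).
\end{aligned}
\end{equation}
Write $S_t=\supp(\bx^t)$ and $S_{-1}=\emptyset$. The pair $(\mu_t,\beta_t)$ starts at $(\mu,\beta)$ and is updated exactly at the times $t\ge1$ with $S_t=S_{t-1}\ne S_{t-2}$. At such a time, put $\bB_t=\bA_{S_t}^\top\bA_{S_t}$, and let $L$ and $l$ be the Rayleigh quotients of $\bB_t$ at
\begin{equation}\label{eq:power}
\bB_t^{\,r}\bg\qquad\text{and}\qquad(\Tr(\bB_t)\bI-\bB_t)^r\bg,
\end{equation}
respectively.\footnote{The case $|S_t|<K$ is not specified in~\cite{MM}. One may pad $S_t$ to size $K$. On incorrect supports we use only that $L,l\in[1-\delta,1+\delta]$.} The new parameters are
\begin{equation}\label{eq:tune}
\mu_t=\frac4{(\sqrt L+\sqrt l)^2},\qquad
\beta_t=\left(\frac{\sqrt L-\sqrt l}{\sqrt L+\sqrt l}\right)^2.
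\end{equation}
We call step $t$ \emph{tuned} if an update has occurred at or before time $t$. The \emph{lock-in time} is
\[
T=\inf\{t\ge1:S_\tau=S^\star\text{ for all }\tau\ge t\}.
\]

\section{Theoretical Results}\label{sec:theory}
\subsection{Convergence Analysis}
\subsubsection{Wandering phase}
We keep the constants of~\cite{MM}. Let
\begin{gather*}
\gamma=\frac1{1-\delta},\qquad\kappa=\gamma\sqrt{1+\delta},\qquad\alpha=\max\{\delta^2,\beta\},\\
\rho=\max\{|\mu-1|+\mu\delta,\ 2\gamma\delta\},
\end{gather*}
and let $\lambda$, called $\lambda_1$ there, be the larger root of
\begin{equation}\label{eq:lambda}
(\lambda-\omega\rho)(\lambda-\alpha)=\omega\alpha\kappa.
\end{equation}
Condition (16) of~\cite{MM}, with its denominators understood to be positive, is equivalent to
\begin{equation}\label{eq:cond}
\mu<\gamma,\qquad0<\omega\alpha\kappa<(1-\omega\rho)(1-\alpha).
\end{equation}
It implies $\max\{\omega\rho,\alpha\}<\lambda<1$, and hence $\delta<1/4$.

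We track the error before thresholding, which by Lemma~\ref{lem:ht} controls both the next iterate and its support.

\begin{proposition}\label{prop:wander}
Assume \eqref{eq:cond}, and put $C=\rho+\alpha\kappa/\lambda$ and $\nu=\kappa\norm{\be}$. For every $t\ge0$,
\[
\snorm{\bx^t+\bv^{t+1}-\bx^\star}\le R_t:=C\lambda^t\norm{\bx^\star}+\frac{\nu}{1-\lambda}.
\]
In particular, $\norm{\bx^{t+1}-\bx^\star}\le\omega R_t$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:wander}.
\end{proof}

\subsubsection{Lock-in time}
The prefactor in \cite[Thm.~1]{MM} is $C_0=\rho+b\cos\theta/\omega$, where $b=\sqrt{\omega\alpha\kappa}$ and $\theta=\arctan\frac{\alpha-\omega\rho}{2b}$.

\begin{theorem}\label{thm:time}
If \eqref{eq:cond} holds and $m:=x^\star_{\min}-\sqrt2\nu/(1-\lambda)>0$, then
\begin{equation}\label{eq:time}
T\le1+\max\left\{0,\left\lceil\frac{\ln(\sqrt2C_0\norm{\bx^\star}/m)}{\ln(1/\lambda)}\right\rceil\right\}.
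\end{equation}
\end{theorem}
\begin{proof}
Since $\lambda=(\omega\rho+\alpha)/2+b\sec\theta>b\sec\theta$, we have $C=\rho+b^2/(\omega\lambda)<C_0$. Thus $\sqrt2R_t<x^\star_{\min}$ whenever $t+1$ is at least the right side of \eqref{eq:time}. Proposition~\ref{prop:wander} and Lemma~\ref{lem:ht}(c) then give $S_{t+1}=S^\star$.
\end{proof}

\subsubsection{Lock-in phase}\label{sec:lock}
The regularity hypothesis of \cite[Thm.~2]{MM} is that, for some $c>1$,
\begin{equation}\label{eq:gap}
\frac{\lambda_2^\star}{\lambda_1^\star}\le\frac1c,\qquad
\frac{\Tr\bB-\lambda_{K-1}^\star}{\Tr\bB-\lambda_K^\star}\le\frac1c.
\end{equation}
For $\epsilon>0$, the rate asserted there is
\[
q=q_\star\left(1+\frac{2\epsilon}{\Delta}\right),\qquad q_\star=\frac{\delta}{1+\sqrt{1-\delta^2}}.
\]
As the spectrum of $\bB$ lies in $[1-\delta,1+\delta]$,
\begin{equation}\label{eq:qstar}
\frac{\Delta}{(\sqrt{\lambda_1^\star}+\sqrt{\lambda_K^\star})^2}
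=\frac{\sqrt{\lambda_1^\star}-\sqrt{\lambda_K^\star}}{\sqrt{\lambda_1^\star}+\sqrt{\lambda_K^\star}}\le q_\star.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:gap}, let $\epsilon,p>0$, and suppose that
\begin{equation}\label{eq:r}
c^r\ge2K^{p+1/2}(1+2\Delta/\epsilon).
\end{equation}
With probability at least $1-K^{-p}$, if $T<\infty$, then
\begin{equation}\label{eq:main}
\norm{\bx^t-\xhat}\le(2+\Delta/\epsilon)\,D\,q^{\,t-T}\quad\text{for all }t\ge T,
\end{equation}
where $D=\norm{\bx^T-\xhat}+\norm{\bx^{T+1}-\xhat}/q_\star$.
\end{theorem}

\begin{proof}
Work in an orthonormal eigenbasis of $\bB$, in which $\bg$ is still standard Gaussian.

\emph{The angle.} Form the two vectors \eqref{eq:power} with $\bB$ in place of $\bB_t$, and let $L,l$ be their Rayleigh quotients. Let $\phi$ be the larger of their angles to the first and the last coordinate axis, respectively. By \eqref{eq:gap}, each power iteration divides the tangent of either angle by at least $c$. Hence
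\[
\tan\phi\le c^{-r}\max_{i\in\{1,K\}}\norm{\bg_{-i}}/|g_i|,
\]
where $\bg_{-i}$ omits coordinate $i$. The variable $|g_i|$ has density below $1$ and is independent of $\bg_{-i}$, and $\mathbb E\norm{\bg_{-i}}\le\sqrt K$. So, for $s=\epsilon/(\epsilon+2\Delta)$,
\[
\mathbb P(\tan\phi>s)\le2\sqrt K\,c^{-r}/s\le K^{-p}.
\]
Assume from now on that $\sin\phi\le s$. The quotients $L,l$ lie in $[\lambda_K^\star,\lambda_1^\star]$, and the definition of $\phi$ gives
\begin{equation}\label{eq:rayleigh}
\lambda_1^\star-L\le\Delta\sin^2\phi,\qquad l-\lambda_K^\star\le\Delta\sin^2\phi.
\end{equation}

\emph{The roots.} Since $S_{T-1}\ne S^\star$, the last update occurs at time $T+1$. It produces the values $\muhat,\betahat$ given by \eqref{eq:tune} for this $L$ and $l$. Let $a_n$ be the coordinate of $(\bx^{T+n}-\xhat)_{S^\star}$ along a basis vector with eigenvalue $\sigma$. For $t\ge T$ we have $\bv^t_{S^\star}=(\bx^t-\bx^{t-1})_{S^\star}$, so \eqref{eq:alg} becomes
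\[
a_{n+1}=(1+\betahat-\muhat\sigma)a_n-\betahat a_{n-1},\qquad n\ge1.
\]
The numbers $z_\pm$ in \eqref{eq:roots}, with imaginary square roots allowed, satisfy
\[
z_++z_-=\frac{2(L+l-2\sigma)}{(\sqrt L+\sqrt l)^2}=1+\betahat-\muhat\sigma,\quad z_+z_-=\betahat.
\]
Therefore
\begin{equation}\label{eq:factor}
a_{n+1}-z_-a_n=z_+^n(a_1-z_-a_0),\qquad n\ge0.
\end{equation}

\emph{The rate.} We claim that
\[
\bigl|\sqrt{L-\sigma}\pm\sqrt{l-\sigma}\bigr|\le\sqrt\Delta\,(1+\sin\phi).
\]
If $l\le\sigma\le L$, one term is real and the other imaginary, so the modulus is $\sqrt{L-l}\le\sqrt\Delta$. Otherwise $\sigma>L$ or $\sigma<l$. Then one term has modulus at most $\sqrt\Delta\sin\phi$ by \eqref{eq:rayleigh}, and the other at most $\sqrt\Delta$. This proves the claim.

Also, \eqref{eq:rayleigh} gives $L\ge\lambda_1^\star\cos^2\phi$, so that $\sqrt L+\sqrt l\ge(\sqrt{\lambda_1^\star}+\sqrt{\lambda_K^\star})\cos\phi$. By \eqref{eq:qstar},
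\[
|z_\pm|\le q_\star\frac{1+\sin\phi}{1-\sin\phi}\le q_\star\Bigl(1+\frac\epsilon\Delta\Bigr)=:\bar q.
\]
Induction in \eqref{eq:factor} yields $|a_n|\le(n+1)\bar q^{\,n}(|a_0|+|a_1|/q_\star)$. Taking the Euclidean norm over all coordinates gives $\norm{\bx^{T+n}-\xhat}\le(n+1)\bar q^{\,n}D$. Finally,
\[
(n+1)(\bar q/q)^n\le\sum_{j\ge0}(\bar q/q)^j=2+\Delta/\epsilon.\qedhere
\]
\end{proof}

\subsection{Number of Power Iterations}
For $k>0$, define
\[
r_k=\left\lceil\frac{\ln\bigl(4K^{p+2}\lambda_1^\star/(\pi\epsilon)\bigr)}{k\ln c}\right\rceil.
\]
The claim of \cite[Thm.~2]{MM} is that $r\ge r_2$ gives $\norm{\bx^t-\xhat}=\mathcal O(\sqrt Kq^t)$ after lock-in, with probability at least $1-K^{-p}$. It becomes true when $r_2$ is replaced by $r_1\le2r_2$.

\begin{corollary}\label{cor:main}
Assume \eqref{eq:cond} and \eqref{eq:gap}. Let $K\ge3$, $\epsilon>0$, $p\ge1$ and $r\ge r_1$. With probability at least $1-K^{-p}$, if $T<\infty$, then for $t\ge T$,
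\[
\norm{\bx^t-\xhat}=\mathcal O\left(\left(\frac{\delta_{3K}\bigl(1+\frac{2\epsilon}{\lambda_1^\star-\lambda_K^\star}\bigr)}{1+\sqrt{1-\delta_{3K}^2}}\right)^{t}\right).
\]
If $m>0$, then $T<\infty$ and the implied constant can be chosen independently of $\bg$ and $r$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:wander} bounds the iterates, which settles the case $q\ge1$. If $q<1$, then \eqref{eq:qstar} gives
\[
\Delta+2\epsilon<(\sqrt{\lambda_1^\star}+\sqrt{\lambda_K^\star})^2\le4\lambda_1^\star-2\Delta.
\]
Hence $2\epsilon+4\Delta<5\lambda_1^\star<4K^{3/2}\lambda_1^\star/\pi$. Thus $r\ge r_1$ implies \eqref{eq:r}, and Theorem~\ref{thm:main} applies. When $m>0$, Proposition~\ref{prop:wander} and Theorem~\ref{thm:time} bound $D$ and $T$ independently of $\bg$ and $r$.
\end{proof}

\begin{remark}
The correction at most doubles the cost of a parameter update and leaves the cost of \eqref{eq:alg} unchanged. If one keeps $r=r_2$, then $c^r=\Theta(\epsilon^{-1/2})$ as $\epsilon\to0$ with the other data fixed. Theorem~\ref{thm:main}, applied with a tolerance of order $\sqrt\epsilon$, then gives the rate $q_\star(1+\mathcal O(\sqrt\epsilon))$. The next example shows that this order is attained.
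\end{remark}

\section{Counterexamples}\label{sec:examples}
\subsection{The Printed Lock-in Rate}
Take $K=3$, $\mu=1$, $\beta=0$, $\be=\bm0$, and
\[
\bA=\mathrm{diag}(\sqrt{1.1},1,\sqrt{0.9})\oplus\bA',\quad\bx^\star=(1,1,1,0,\dots,0)^\top.
\]
Here $\bA'$ is any matrix with $\delta_9\le0.1$, such as $\bI_6$.

\begin{proposition}\label{prop:counter}
This instance satisfies \eqref{eq:cond}, has $T=1$, and satisfies \eqref{eq:gap} with $c=1.05$. Fix $p\ge1$ and $k>1$, and let $r=r_k$. Then
\[
\mathbb P\Bigl(\limsup_{t\to\infty}\norm{\bx^t-\xhat}^{1/t}>q\Bigr)\to1\quad\text{as }\epsilon\to0.
\]
In particular, \cite[Thm.~2]{MM}, which uses $k=2$, is false.
\end{proposition}
\begin{proof}
We have $\delta=0.1$, $\rho=2/9$, $\alpha=0.01$ and $\kappa<1.2$, so \eqref{eq:cond} holds. The ratios in \eqref{eq:gap} are $1/1.1$ and $2/2.1$. As $\lambda>\omega\rho>1/3$, we get $C<0.26$ and $\sqrt2R_t\le\sqrt6\,C<1$ for all $t\ge0$. Hence $T=1$ by Lemma~\ref{lem:ht}(c).

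The third coordinate has $\sigma=0.9$, $a_0=-0.1$ and $a_1=-0.01$. Its roots \eqref{eq:roots} are real, and $0\le z_-\le\betahat^{1/2}\le q_\star<0.1$. Thus $a_1\ne z_-a_0$, and by \eqref{eq:factor} the limit superior is at least $z_+$. Now
\[
l-0.9=\frac{0.2\cdot1.9^{2r}g_1^2+0.1\cdot2^{2r}g_2^2}{1.9^{2r}g_1^2+2^{2r}g_2^2+2.1^{2r}g_3^2}.
\]
Almost surely, as $r\to\infty$, we have $c^r\sqrt{l-0.9}\to\sqrt{0.1}\,|g_2/g_3|$ and $1.1-L=\mathcal O(c^{-2r})$. Substitution in \eqref{eq:roots} gives
\[
c^r(z_+/q_\star-1)\to\sqrt2\,|g_2/g_3|>0.
\]
On the other hand, $c^r=\Theta(\epsilon^{-1/k})$, so $c^r(q/q_\star-1)=10\epsilon c^r\to0$. Therefore $\mathbb P(z_+>q)\to1$.
\end{proof}

\subsection{The Printed Lock-in Time}
The bound in \cite[Thm.~1]{MM} is the ceiling in \eqref{eq:time} alone, with $m$ replaced by $x^\star_{\min}-\xi\upsilon\norm{\be}$. Its coefficient $\xi\upsilon$ is $\mathcal O(\rho)$ as $\rho,\alpha\to0$. Both the iteration count and the noise term need correction.

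To see this, let $K=2$, $N=6$, $\mu=1$ and $\beta=0$. Let $\bG$ agree with $\bI$ except that $G_{13}=G_{31}=\delta$. For small $\delta>0$, condition \eqref{eq:cond} holds, and $C_0$, $\lambda$ and $\xi\upsilon$ are all $\mathcal O(\delta)$.
\begin{enumerate}[label=(\roman*)]
\item If $\bx^\star=(1,\delta/2,0,\dots,0)^\top$ and $\be=\bm0$, the printed bound is at most $1$ for small $\delta$. But $\bA^\top\by=(1,\delta/2,\delta,0,0,0)^\top$, so $S_1=\{1,3\}$ and $T\ge2$.
\item If $\bx^\star=(1,1,0,\dots,0)^\top$ and $\be=-\bA\bx^\star$, the printed bound is finite for small $\delta$. But $\by=\bm0$, so every iterate vanishes and $T=\infty$.
\end{enumerate}

\appendices
\section{Proof of Lemma~\ref{lem:ht}}\label{app:ht}
Let $\bz=\bx^\star+\bw$, let $J$ be the set of $K$ retained indices, and put $s=\norm{\bw_{J\setminus S^\star}}$. Since $|J|=|S^\star|$, we have $\norm{\bz_{S^\star\setminus J}}\le\norm{\bz_{J\setminus S^\star}}=s$. From $\bh=\bw_{S^\star\cup J}-\bz_{S^\star\setminus J}$ we obtain
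\[
\norm{\bh}^2\le(\norm{\bw_{S^\star}}+s)^2+s^2\le\omega^2(\norm{\bw_{S^\star}}^2+s^2),
\]
because $\left(\begin{smallmatrix}1&1\\1&2\end{smallmatrix}\right)$ has largest eigenvalue $\omega^2$. This proves (a).

The two terms of $\bw-\bh=\bw_{(S^\star\cup J)^c}+\bz_{S^\star\setminus J}$ have disjoint supports, and each has $\star$-norm at most $\snorm{\bw}$. This proves (b).

Under the hypothesis of (c), $z_i\ne0$ for every $i\in S^\star$. For $j\notin S^\star$ we also have $|w_i|+|w_j|\le\sqrt2\snorm{\bw}<|x_i^\star|$, so $|z_i|>|z_j|$. This proves (c).\qed

\section{Proof of Proposition~\ref{prop:wander}}\label{app:wander}
At a tuned step, $L,l\in[1-\delta,1+\delta]$ gives $1/(1+\delta)\le\mu_t\le\gamma$ and $\beta_t\le(\gamma\delta/2)^2\le\alpha/2$. So at every step,
\[
\mu_t\le\gamma,\qquad\beta_t\le\alpha,\qquad|1-\mu_t|+\mu_t\delta\le\rho.
\]
Put $\bh^t=\bx^t-\bx^\star$ and $\bw^{t+1}=\bh^t+\bv^{t+1}$, and write
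\[
E_t=\norm{\bh^t},\qquad W_t=\snorm{\bw^t},\qquad U_t=\beta_t\snorm{\bv^t}.
\]
Lemma~\ref{lem:ht}(a) gives $E_t\le\omega W_t$ for $t\ge1$. The RIP gives $\snorm{(\bI-\bG)\bh^t}\le\delta E_t$ and $\mu_t\snorm{\bA^\top\be}\le\nu$. Since $\bv^{t+1}=\beta_t\bv^t-\mu_t\bG\bh^t+\mu_t\bA^\top\be$,
\begin{equation}\label{eq:W}
W_{t+1}\le\rho E_t+U_t+\nu.
\end{equation}
Let $\zeta=(\lambda-\alpha)/\omega$. Equation \eqref{eq:lambda} reads $\lambda\zeta=\omega\zeta\rho+\alpha\kappa$. As $\rho<1\le\kappa$, it follows that
\begin{equation}\label{eq:zeta}
\zeta=\rho+\alpha(\kappa-\rho)/\lambda\in[\rho,C].
\end{equation}

\paragraph{The case $\mu\le1$}
Here $\beta_{t+1}\mu_t(1+\delta)\le\alpha\gamma\le\alpha\kappa$. Indeed, if step $t+1$ is tuned then $\beta_{t+1}\le\alpha/2$, and otherwise $\mu_t(1+\delta)\le1+\delta\le\gamma$. Hence $U_{t+1}\le\alpha(\kappa E_t+U_t+\nu)$. The quantity $\Phi_t=\zeta E_t+U_t+\nu$ therefore satisfies
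\begin{align*}
\Phi_{t+1}&\le\omega\zeta(\rho E_t+U_t+\nu)+\alpha(\kappa E_t+U_t+\nu)+\nu\\
&=\lambda\Phi_t+\nu.
\end{align*}
Since $\Phi_0\le R_0$ and $R_{t+1}=\lambda R_t+\nu$, we conclude from \eqref{eq:W} that $W_{t+1}\le\Phi_t\le R_t$.

\paragraph{The case $1<\mu<\gamma$}
Now $\mu(1+\delta)$ may exceed $\kappa$, and we keep the factor $\lambda$ by cancelling part of the momentum against the overshoot. Let $d=\gamma-1=\gamma\delta<1/2$. Then $\rho=2d$ and $\kappa-\rho\ge1-d$, so \eqref{eq:zeta} gives
\begin{equation}\label{eq:slack}
\lambda\ge\omega\rho+\alpha+\omega\alpha(1-d)/\lambda.
\end{equation}
Also $\lambda\ge\omega d$, and $\lambda\ge\lambda^2\ge\omega\alpha$ by \eqref{eq:lambda}. Thus $\min\{\alpha,d\}\ge\omega\alpha d/\lambda$.

For $t\ge1$, substituting $\bv^t=\bw^t-\bh^{t-1}$ gives
\[
\bw^{t+1}=\bu^t-\beta_t\bh^{t-1}+\mu_t\bA^\top\be,
\]
where $\bu^t=(\bI-\mu_t\bG)\bh^t+\beta_t\bw^t$. We claim that $\snorm{\bu^t}\le(\lambda-\omega\beta_t/\lambda)W_t$. At a tuned step this follows from \eqref{eq:slack}, because $\snorm{\bu^t}\le(\omega\rho+\alpha)W_t$ and $\beta_t\le\alpha(1-d)$. At any other step, put $\eta=\mu-1\in(0,d)$ and $s=\min\{\beta,\eta\}$, so that
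\[
\bu^t=\mu(\bI-\bG)\bh^t+s(\bw^t-\bh^t)-(\eta-s)\bh^t+(\beta-s)\bw^t.
\]
Lemma~\ref{lem:ht}(a),(b) and $\sqrt2<\omega$ give $\snorm{\bu^t}\le(\omega d+\omega\eta+\beta-s)W_t$. This coefficient is nondecreasing in $\eta$ and $\beta$, so it is at most
\[
\omega\rho+\alpha-\min\{\alpha,d\}\le\lambda-\omega\alpha/\lambda,
\]
by \eqref{eq:slack}. This proves the claim, and hence
\begin{equation}\label{eq:two}
W_{t+1}\le(\lambda-\omega\beta_t/\lambda)W_t+\beta_tE_{t-1}+\nu,\qquad t\ge1,
\end{equation}
with nonnegative coefficients.

By \eqref{eq:W}, $W_1\le\rho E_0+\nu\le R_0$. By \eqref{eq:two}, $W_2\le(\lambda\rho+\alpha)E_0+(1+\lambda)\nu\le R_1$. For $t\ge2$, induction gives $W_t\le R_{t-1}$ and $E_{t-1}\le\omega R_{t-2}\le\omega R_{t-1}/\lambda$. Then \eqref{eq:two} yields $W_{t+1}\le\lambda R_{t-1}+\nu=R_t$.\qed

\end{document}
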